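# Models with varying structure: exact error exponents for the detection of switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the retrospective detection of random switches in a sample whose ordinary observations have an unknown symmetric density. Brodsky and Darkhovsky (2017) bounded both errors of their test exponentially, for a fixed alternative and with unspecified constants. We find the best constants and attain them with a single test that uses no knowledge of the density, its centre or the switches. No moments are assumed. The constants are exact for independent and finitely dependent observations, and an explicit factor is lost under summable $\psi$-mixing. Exactness is uniform over weak and rare switches whose asymmetry has a bounded number of monotone pieces, provided the optimal exponent grows faster than $\ln N$. We prove that no test can relax this growth condition.

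## 1. Introduction

Brodsky and Darkhovsky (2013, 2017) proposed a nonparametric test for the presence of abnormal observations in a dependent sample of size $N$. Theorems 1 and 2 of their 2017 paper assume Cramér's condition. They bound the type 1 and type 2 errors by $L_1e^{-L_2N}$ under $\psi$-mixing, and by $L_1e^{-L_2\sqrt N}$ under weak dependence. The alternative is fixed, $L_2$ is not determined, and optimality is discussed only as to order. Here we ask which values of $L_2$ are possible.

We begin with the closest earlier work.

*Mixtures with an unknown symmetric component.* Bordes, Mottelet and Vandekerkhove (2006), Hunter, Wang and Hettmansperger (2007), and Butucea and Vandekerkhove (2014) studied identifiability and estimation from independent data. Error exponents are not their subject.

*Optimal exponents.* Hoeffding (1965) constructed a test with the best exponent against every fixed alternative on a finite alphabet. Tusnády (1977) and Zeitouni and Gutman (1991) treated general sample spaces. For the Bahadur efficiency of symmetry tests, see Nikitin (1995). For independent data and a fixed alternative, our exponent is Hoeffding's bound evaluated for the hypothesis of symmetry.

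*Rare switches.* Arias-Castro and Wang (2017) showed that a sign-based test reaches the first-order detection boundary for sparse generalized Gaussian mixtures. They assume independence and a known centre, and they determine when the errors tend to zero.

Our goal is one test with exact error exponents for fixed, weak and rare switches alike, with an unknown centre and dependent data. To our knowledge, the uniform bounds below, their sharp range of validity and their form under dependence are new. We do not consider estimation of the mixture parameters.

Section 2 states the problem and defines the test. Sections 3.1 and 3.2 give the assumptions and the upper bounds, and Section 3.3 gives the lower bound. Section 3.4 treats alternatives that vary with $N$, and Section 3.5 treats weak dependence. The longer proofs are in the Appendix.

## 2. Problem statement

### 2.1. Switching model

The real observations $x_1,\dots,x_N$, $N\ge2$, have a common density
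$$
f=(1-\epsilon_1-\dots-\epsilon_k)f_0+\epsilon_1f_1+\dots+\epsilon_kf_k
$$
with distribution function $F$. Everything on the right is unknown. The density $f_0$ is symmetric about some point of a given nonempty closed set $\mathcal A$. The main cases are $\mathcal A=\{0\}$ and $\mathcal A=\mathbb R$.

Absence of switches thus corresponds to the hypothesis $H_0$ that $f$ is symmetric about a point of $\mathcal A$. Every other density is an alternative. This includes all alternatives in Theorem 2 of Brodsky and Darkhovsky (2017), since their limiting statistic vanishes for symmetric $f$.

### 2.2. Decision rule

1) Let $\mathcal V_m$ be the set of odd functions $v:\mathbb R\to[-1,1]$ such that $(0,\infty)$ splits into at most $m$ intervals on each of which $v$ is monotone.

2) For each possible centre $a$ compute
$$
\Psi_N(a)=\frac1N\sup_{m\ge1}\ \sup_{v\in\mathcal V_m}\Big\{\sum_{i=1}^N\ln\big(1+v(x_i-a)\big)-m^2\ln N\Big\}.
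$$

3) Put $J_N=\min_{a\in\mathcal A}\Psi_N(a)$, and reject $H_0$ if $J_N>C$.

The value $\Psi_N(a)$ depends only on the signs of the $x_i-a$ and the ordering of the $|x_i-a|$, so the minimum is over finitely many values. Products of factors "one plus an odd function" are a known device for testing symmetry about a given point (Ramdas et al., 2020).

## 3. Main results

### 3.1. Assumptions

**A1$(p,\gamma)$. Dependence.** Here $p\ge1$ and $\gamma\ge0$. For all positive functions $u_i$ with $\ln u_i$ bounded,
$$
\mathbf E\prod_{i=1}^Nu_i(x_i)^{1/p}\le\prod_{i=1}^N\Big(e^\gamma\int u_i\,dF\Big)^{1/p}.
$$

Inequalities of this kind occur in the hypermixing condition of Chiyonobu and Kusuoka (1988). Stationarity is not required.

Let $\psi(n)$ be the supremum of $|\mathbf P(AB)/(\mathbf P(A)\mathbf P(B))-1|$ over $t$ and over non-null events $A\in\sigma(x_i,\,i\le t)$, $B\in\sigma(x_i,\,i\ge t+n)$.

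**Lemma 1.** *Let $l\ge1$ be an integer and $\sigma_l=\sum_{n\ge1}\psi(nl)$.*

*a) If $\psi(l)<\infty$, then A1$(l,\psi(l))$ holds.*

*b) If $\sigma_l<\infty$, then A1$(p,0)$ holds with $p=l(1+2\sigma_l)^2$.*

The proof is in the Appendix. In particular, we may take $\gamma=0$ and $p=l$ when $\psi(l)=0$. The case $l=1$ is independence.

A1 also covers sequences that are not $\psi$-mixing. Chen, Dafnis and Paouris (2015) proved that A1$(p,0)$ holds for a Gaussian vector whose correlation matrix has all eigenvalues at most $p$. If the noise and an independent switching sequence both satisfy A1$(p,0)$, then so does their sum, by conditioning on the switches.

The second assumption is used only when the alternative varies with $N$. Put
$$
r_a(x)=\frac{f(a+x)-f(a-x)}{f(a+x)+f(a-x)},
$$
with any odd choice of values in $[-1,1]$ where the denominator vanishes.

**A2$(m)$. Shape.** For every $a\in\mathcal A$, some version of $r_a$ belongs to $\mathcal V_m$.

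There are two main examples.

- *Mixtures of $k$ normal laws*, with arbitrary weights, means and variances, satisfy A2 with $m=m(k)$. Indeed, $r_a'$ has the sign of a sum of at most $k^2$ terms of the form (linear function)$\times\exp$(quadratic). Such a sum vanishes identically or has a number of zeros bounded in terms of $k$. To see this, divide by one exponential, differentiate until that term disappears, and use Rolle's theorem and induction.
- *Log-concave noise.* Let $\mathcal A=\{0\}$, let $f_0$ be positive and log-concave, and let $f_j=f_0(\cdot-h_j)$ with $h_j>0$. Then $f/f_0$ is nondecreasing, so A2$(1)$ holds for every $k$.

### 3.2. Errors of the method

**Theorem 1.** *Suppose $H_0$ and A1$(p,\gamma)$ hold. For $0<\eta<1$ there is a constant $K$, depending only on $\eta$, such that for all $N$ and $C$*
$$
\mathbf P\{J_N>C\}\le N^{Kp^3}\exp\Big(-\frac Np\big((1-\eta)C-\gamma\big)\Big).
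$$

To describe the type 2 error, take $s\ge0$, put $\rho=1/(1+s)$, and define
$$
M_{a,s}(x)=\Big(\frac{f(a+x)^\rho+f(a-x)^\rho}2\Big)^{1/\rho},\qquad
\zeta_a(s)=-\ln\int M_{a,s}(x)\,dx,
$$
$$
e_f(\lambda)=\inf_{a\in\mathcal A}\ \sup_{s\ge0}\ \{\zeta_a(s)-s\lambda\}.
$$

We record some properties of these functions. For odd $v$ with $|v|\le1$ let
$$
Z_a(s,v)=\int f(a+x)(1+v(x))^{-s}dx,
$$
with $0\cdot\infty=0$. The odd function
$$
v_{a,s}=\frac{(1+r_a)^\rho-(1-r_a)^\rho}{(1+r_a)^\rho+(1-r_a)^\rho}
$$
satisfies
$$
f(a+x)(1+v_{a,s}(x))^{-s}=M_{a,s}(x)(1+v_{a,s}(x)).\tag{1}
$$
Its value at $x$ minimizes the convex function $y\mapsto f(a+x)(1+y)^{-s}+f(a-x)(1-y)^{-s}$. Hence
$$
\min_vZ_a(s,v)=Z_a(s,v_{a,s})=e^{-\zeta_a(s)}.
$$
For $0<\theta\le1$, Jensen's inequality and $1+\theta v\ge(1+v)^\theta$ now give
$$
\zeta_a(\theta s)\ge\theta\zeta_a(s),\qquad Z_a(s,\theta v_{a,s})\le e^{-\theta\zeta_a(s)}.\tag{2}
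$$

Finally, put
$$
H_a^2=\int\big(\sqrt{f(a+x)}-\sqrt{f(a-x)}\big)^2dx,\qquad H_f^2=\inf_{a\in\mathcal A}H_a^2 .
$$
Then $\zeta_a(1)=-\ln(1-H_a^2/4)$, so $e_f(C)\ge H_f^2/4-C$. The function $H_a^2$ is continuous in $a$ and tends to $2$ as $|a|\to\infty$. Therefore every alternative has $e_f(C)>0$ for small $C$.

**Theorem 2.** *Suppose A1$(p,\gamma)$ holds.*

*1) Let $f$ be any density, $0<C<\ln2$ and $0<\mu<e_f(C)$. There are $K$ and $N_0$, depending only on $f,\mathcal A,C,\mu$, such that for $N\ge N_0$*
$$
\mathbf P\{J_N\le C\}\le N^{Kp}\exp\Big(-\frac Np(\mu-\gamma)\Big).
$$

*2) Let $f$ satisfy A2$(m)$, and let $\lambda>0$, $0<\mu<e_f(\lambda)$, $0<\eta<1$. If $C\le(1-\eta)(\lambda-\eta\mu)-m^2\ln N/N$, then*
$$
\mathbf P\{J_N\le C\}\le N^{Kpm}\exp\Big(-\frac Np\big((1-\eta)^2\mu-\gamma\big)\Big),
$$
*where $K$ depends only on $\eta$.*

Both theorems are proved in the Appendix.

For any $\psi$-mixing sequence, Lemma 1a makes $\gamma$ as small as we wish. This gives bounds $L_1e^{-L_2N}$ without Cramér's condition, boundedness or smoothness of the density. When $\gamma=0$, the two error exponents are at least $C/p$ and $e_f(C)/p$.

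### 3.3. Asymptotic optimality

Fix $l\ge1$ and consider all samples with $\psi(l)=0$. For a given test, let $\alpha_N$ be the supremum of its type 1 error over such samples. Let $\beta_N(f)$ be the supremum of its type 2 error over those with density $f$. The test may depend on $f$.

**Theorem 3.** *1) Let $n=\lceil N/l\rceil$, $\lambda>0$, $\mu>e_f(\lambda)$, $0<\eta<1$ and $\kappa_0=\lambda+\eta\mu$. Every test satisfies*
$$
\alpha_N\exp\big(n\kappa_0+\sqrt{8n\kappa_0}\big)+\beta_N(f)\exp\big(n\mu+\eta^{-1}\sqrt{8n\kappa_0}\big)\ge\tfrac12 .
$$

*2) If $0<C<\ln2$ and $\limsup N^{-1}\ln\alpha_N\le-C/l$, then*
$$
\liminf N^{-1}\ln\beta_N(f)\ge-e_f(C)/l .
$$

**Proof.** 1) We use the classical change of measure. Repeating each of $n$ independent observations $l$ times gives a sample with $\psi(l)=0$, so it suffices to treat $n$ independent observations.

Choose $a$ with $\zeta_a(s)-s\lambda<\mu$ for all $s$. Move the origin to $a$ and drop this index. Define the densities $g=e^{\zeta(s)}M_s$ and $q=g(1+v_s)$. Then $g$ is symmetric, and $q=e^{\zeta(s)}f(1+v_s)^{-s}$ by (1).

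Differentiation gives
$$
-\partial_s\ln M_s=\tfrac12\big[(1+v_s)\ln(1+v_s)+(1-v_s)\ln(1-v_s)\big]\in[0,\ln2].
$$
Writing $D$ for the Kullback–Leibler divergence, we obtain
$$
\kappa:=\zeta'(s)=\int q\ln(1+v_s)=D(q\|g),\qquad \zeta(s)-s\kappa=D(q\|f)\ge0 .
$$

Let $s$ maximize $\zeta(s)-s\lambda$ on $[0,1/\eta]$. There are three cases.

- If $s=0$, then $\kappa\le\lambda$ and $D(q\|f)=0$.
- If $0<s<1/\eta$, then $\kappa=\lambda$.
- If $s=1/\eta$, then $\lambda\le\kappa\le\zeta(s)/s\le\lambda+\eta\mu$.

In each case $\kappa\le\kappa_0$ and $\zeta(s)-s\kappa\le\mu$.

For $0\le u\le2$ we have $u\ln^2u\le4(u\ln u-u+1)$. Hence under $q^{\otimes n}$ the sum $S=\sum_i\ln(1+v_s(x_i))$ has mean $n\kappa$ and variance at most $4n\kappa$. The event $|S-n\kappa|\le\sqrt{8n\kappa_0}$ therefore has probability at least $1/2$. On this event,
$$
\frac{q^{\otimes n}}{g^{\otimes n}}=e^S\le e^{n\kappa_0+\sqrt{8n\kappa_0}},\qquad
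\frac{q^{\otimes n}}{f^{\otimes n}}=e^{n\zeta(s)-sS}\le e^{n\mu+\eta^{-1}\sqrt{8n\kappa_0}} .
$$
Splitting the event according to the decision of the test proves 1).

2) Let $\mu>e_f(C)$, and choose $a$ with $\sup_s\{\zeta_a(s)-sC\}<\mu$. The product $f(a+x)f(a-x)$ cannot vanish almost everywhere, since otherwise $\zeta_a(s)=s\ln2$ and the supremum is infinite. As $M_{a,s}(x)\ge\sqrt{f(a+x)f(a-x)}$, the function $\zeta_a$ is bounded.

Thus $\lambda\mapsto\sup_s\{\zeta_a(s)-s\lambda\}$ is finite and convex on $(0,\infty)$, hence continuous. So $e_f(\lambda)<\mu$ for some $\lambda<C$. Apply 1) with $\eta$ so small that $\kappa_0<C$. The first term then tends to zero, and the claim follows. ∎

Thus, for every $l$ and every alternative, the pair of exponents $(C/l,\ e_f(C)/l)$ attained by our test cannot be improved. The same test serves for all $l$. For $\psi$-mixing samples with $\sigma_1<\infty$, its exponents are within the factor $(1+2\sigma_1)^2$ of the optimal pair for independent data.

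### 3.4. Generalizations: weak and rare switches

Now let the alternative vary with $N$, and consider the sum of the two errors. The relevant exponent is
$$
\chi_f=\inf_{a\in\mathcal A}\ \sup_{s\ge0}\frac{\zeta_a(s)}{1+s}.
$$
Since $\zeta_a$ is nondecreasing, (2) places the supremum between $\zeta_a(1)/2$ and $\zeta_a(1)$. Hence
$$
H_f^2/8\le\chi_f\le H_f^2/2.\tag{3}
$$

Fix $m$ and $l$. Given numbers $\chi_N>0$, let $\mathcal G_N$ be the set of densities that satisfy A2$(m)$ and $\chi_f\ge\chi_N$. Put $R_N=\alpha_N+\sup_{f\in\mathcal G_N}\beta_N(f)$.

**Theorem 4.** *1) Suppose $N\chi_N/\ln N\to\infty$. With suitable thresholds $C_N\sim\chi_N$, the proposed test satisfies*
$$
R_N\le\exp\big(-(1-o(1))N\chi_N/l\big).\tag{4}
$$
*Conversely, for any $f^{(N)}\in\mathcal G_N$ and any tests, even tests designed for $f^{(N)}$,*
$$
\alpha_N+\beta_N(f^{(N)})\ge\exp\big(-(1+o(1))N\chi_{f^{(N)}}/l\big).
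$$

*2) Suppose $\chi_N=\tau\ln N/N$. If $\tau$ is large enough in terms of $m$ and $l$, then $R_N\to0$ for the proposed test with suitable thresholds.*

*3) Suppose $\chi_N=\tau\ln N/N$, $0\in\mathcal A$, $m\ge7$ and $l=1$. For each $\tau>0$ there is $b<\tau$ such that all tests have $R_N\ge(1-o(1))N^{-b}$, so (4) is impossible. If $\tau<1/16$, all tests have $R_N\ge1-o(1)$.*

**Proof.** 1), 2) Put $\lambda=\mu=(1-\eta)\chi_N$. The definition of $\chi_f$ gives $e_f(\lambda)>\mu$ for all $f\in\mathcal G_N$. Take $C_N=(1-\eta)^3\chi_N-m^2\ln N/N$. Theorems 1 and 2 yield
$$
R_N\le N^{K(\eta,m,l)}\exp\big(-(1-\eta)^4N\chi_N/l\big).
$$
Taking $\eta=1/2$ proves 2), and letting $\eta\to0$ slowly proves (4).

For the converse, write $f=f^{(N)}$ and put $\lambda=\mu=(1+\eta)\chi_f$. Then $e_f(\lambda)<\mu$ and Theorem 3 applies. The square roots there are negligible because $N\chi_f\to\infty$.

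3) We use the standard construction with many disjoint perturbations (compare Dümbgen and Spokoiny, 2001). Let $f_0$ be uniform on $[-1,1]$ and $L=\lfloor\sqrt N\rfloor$. For $j=1,\dots,L$ put
$$
I_j=\Big(\frac{j-1}L,\frac jL\Big),\qquad v_j=\epsilon(\mathbb I_{I_j}-\mathbb I_{-I_j}),\qquad g_j=f_0(1+v_j),
$$
where $\epsilon\to0$ is defined by
$$
\omega:=\int v_j^2f_0=\epsilon^2/L=8\chi_N(1+1/\ln N).
$$
Each $g_j$ is a binary mixture with contamination weight $\epsilon$. It is a step function with at most six jumps, so it satisfies A2$(7)$.

If $|a|\ge8\chi_N$, the mismatch between the supports of $g_j$ and its reflection gives $H_a^2\ge\min(|a|,1)$. If $|a|<8\chi_N$, the perturbation gives $H_a^2\ge\omega(1-2|a|L)$. For large $N$ both bounds are at least $8\chi_N$, so $g_j\in\mathcal G_N$ by (3).

Fix $\theta\in(1/2,1]$. Let $P_0,P_j,Q_j$ be the laws of independent samples from $f_0$, $g_j$ and $f_0(1+\theta v_j)$. Put $\Lambda_j=dQ_j/dP_0$ and $\bar Q=L^{-1}\sum_jQ_j$.

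Under $Q_j$, Taylor's formula shows that $\ln\Lambda_j$ and $\ln(dQ_j/dP_j)$ have means
$$
(4\tau\theta^2+o(1))\ln N\quad\text{and}\quad(4\tau(1-\theta)^2+o(1))\ln N,
$$
and variances $O(\ln N)$. Also, $\Lambda_i$ has $Q_j$-mean $1$ for $i\ne j$.

Take $b>\max\{4\tau(1-\theta)^2,\ 4\tau\theta^2-1/2\}$. By the Chebyshev and Markov inequalities,
$$
d\bar Q/dP_0\le N^b\quad\text{and}\quad dQ_j/dP_j\le N^b
$$
with $Q_j$-probability $1-o(1)$, uniformly in $j$. Split this event according to the decision and average over $j$. This gives $1-o(1)\le N^bR_N$. For $\theta$ slightly above $1/2$ we can choose $b<\tau$.

For $\theta=1$, the chi-square divergence of $\bar Q$ from $P_0$ equals $((1+\omega)^N-1)/L$. It tends to zero when $\tau<1/16$, which proves the last claim. ∎

### 3.5. Generalizations: weak dependence

For completeness we treat weak dependence in the sense of Doukhan and Louhichi (1999), in the following form. Suppose that for index sets with $\min I'-\max I\ge r\ge1$ and bounded Lipschitz functions $g,h$,
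$$
|\mathrm{Cov}(g(x_I),h(x_{I'}))|\le K_0|I||I'|(\|g\|_\infty+\mathrm{Lip}\,g)(\|h\|_\infty+\mathrm{Lip}\,h)e^{-c_0r},\tag{5}
$$
where $c_0>0$ and the Lipschitz constants refer to the $\ell^1$ norm.

**Theorem 5.** *Suppose (5) holds, $f$ is bounded and $0<C<\ln2$. Under $H_0$, the type 1 error is at most $L_1\exp(-L_2N/\ln N)$, with $L_1,L_2>0$ independent of $N$. If $e_f(C)>0$, the type 2 error satisfies a bound of the same form.*

This replaces $\sqrt N$ by $N/\ln N$ without Cramér's condition. The proof adapts the bisection method of Merlevède, Peligrad and Rio (2009). We claim no exact constants in this case.

## Conclusion

For independent and finitely dependent samples, the function $e_f$ describes exactly how the two error exponents can be traded against each other. One test attains this trade-off against every alternative and remains exponentially accurate under arbitrary $\psi$-mixing. Under A2, the optimal exponent of the total error is attained uniformly when it grows faster than $\ln N$. In general no test attains it at order $\ln N$.

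## Appendix. Proofs of theorems

**Lemma 1. Proof.**

Split the indices into residue classes modulo $l$ and apply Hölder's inequality with $l$ equal exponents. This reduces both claims to $l=1$. Let $\mathfrak F_j=\sigma(x_1,\dots,x_j)$. For $j<i$,
$$
|\mathbf P(x_i\in A\mid\mathfrak F_j)-F(A)|\le\psi(i-j)F(A).\tag{6}
$$
Successive conditioning and $1+\psi(1)\le e^{\psi(1)}$ prove a).

For b) we use the chain rule and Pinsker's inequality, in the manner of Marton (1996), together with the entropy duality of Carlen and Cordero-Erausquin (2009).

Normalize so that $\int u_i\,dF=1$, and write $\sigma=\sigma_1$. Let $Q$ have density $Y_N=Z^{-1}\prod_iu_i(x_i)^{1/p}$ with respect to $\mathbf P$, where $Z$ is the normalizing constant. We must show $Z\le1$. Put
$$
Y_j=\mathbf E(Y_N\mid\mathfrak F_j),\qquad D_j=\mathbf E\,Y_j\ln(Y_j/Y_{j-1}).
$$
Then $\sum_jD_j=D(Q\|\mathbf P)=:D$, and $\mathbf E|Y_j-Y_{j-1}|\le\sqrt{2D_j}$ by Pinsker's inequality.

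Let $Q_i$ and $R_i$ be the laws of $x_i$ under $Y_i\,d\mathbf P$ and $Y_{i-1}\,d\mathbf P$. Data processing gives $D(Q_i\|R_i)\le D_i$. Moreover,
$$
R_i(A)-F(A)=\sum_{j<i}\mathbf E\big[(Y_j-Y_{j-1})\big(\mathbf P(x_i\in A\mid\mathfrak F_j)-F(A)\big)\big].
$$
By (6), the density $h_i=dR_i/dF$ satisfies
$$
|h_i-1|\le d_i:=\sum_{j<i}\psi(i-j)\sqrt{2D_j}.
$$
Young's convolution inequality gives $\sum_id_i^2\le2\sigma^2D$.

Put $t_i^2=D(Q_i\|F)$. Using $\ln h_i\le h_i-1$ and Pinsker's inequality again,
$$
t_i^2=D(Q_i\|R_i)+\int\ln h_i\,dQ_i\le D_i+\int(h_i-1)\,d(Q_i-F)\le D_i+\sqrt2\,d_it_i .
$$
Thus $T^2=\sum_it_i^2$ satisfies $T^2\le D+2\sigma\sqrt D\,T$. It follows that $T^2\le(1+2\sigma)^2D=pD$.

Since $\int\ln u_i\,dQ_i\le t_i^2$, we conclude that
$$
\ln Z=\frac1p\sum_i\int\ln u_i\,dQ_i-D\le0 .\qquad∎
$$

The next lemma is the main tool. It controls all piecewise monotone likelihood ratios at the cost of a single logarithm, while keeping the leading constant. We combine the geometric partition of Birgé (1987) with a union bound over code lengths and a Maurey-type randomization (compare Barron et al., 2008).

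**Lemma 2.** *Let $W>0$ and $0<\eta<1$, and assume A1$(p,\gamma)$. There is $K=K(W,\eta)$ such that, for any real $z$, the following holds outside an event of probability at most $e^{-(z-\gamma N)/p}$. For all $m\ge1$ and all functions $w$ on $\mathbb R$ with at most $m$ monotone pieces, $|\ln w|\le W$ and $\int w\,dF\le1$,*
$$
(1-\eta)\sum_i\ln w(x_i)\le z+Kp^2m\ln N .
$$

**Proof.** The points $y_i=NF(x_i)$ are uniform on $(0,N)$, and $x_i=F^{-1}(y_i/N)$ almost surely. Put $\varphi(y)=(1-\eta)\ln w(F^{-1}(y/N))$. Integrals below are with respect to $dy$. Strong convexity of the exponential on $[-W,W]$ gives
$$
\int(e^\varphi-1)\le-c\int\varphi^2,\qquad c=\eta(1-\eta)e^{-W}/2.\tag{7}
$$
We shall choose $\delta\in(0,1)$ at the end. The letter $K$ denotes constants depending on $W,\eta,\delta$.

*Step 1: a countable family.* A *frame* is a partition of $(0,N]$ into $k$ half-open intervals with integer endpoints, each with one marked end. There are at most $(2N)^k$ frames with $k$ intervals.

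Starting from its marked end, cut each interval into *cells* of lengths
$$
n_j=1+\lfloor\delta(n_1+\dots+n_{j-1})\rfloor,
$$
shortening the last cell if necessary. The partial sums grow geometrically, so there are at most $Kk\ln N$ cells.

Let $\pi_i=\frac13(\frac23)^i$ for $i\ge0$. Consider all functions $\Phi$ that have, on each cell of some frame, the form
$$
\Phi=n^{-1/2}\big(A+B\pi_i^{-1}\mathbb I_\Delta\big).
$$
Here $n$ is the length of the cell, and $A\in\mathbb Z$, $B\ge1$, $i\ge0$ are integers. The set $\Delta$ is empty or is one of the $2^i$ dyadic subintervals of level $i$ of the cell. Give this description the code length
$$
\ell(\Phi)=k\ln(4N)+\sum_{\text{cells}}(|A|+B+2i+2).
$$
For one cell, $\sum_{A,B,i}(2^i+1)e^{-|A|-B-2i-2}<1$. Hence $\sum e^{-\ell(\Phi)}\le1$, the sum being over all descriptions.

A1 and the inequality $\ln t\le t-1$ imply
$$
\mathbf E\exp\Big(\frac1p\Big[\sum_i\Phi(y_i)-\int(e^\Phi-1)\Big]\Big)\le e^{\gamma N/p}.
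$$
So, outside an event of probability at most $e^{-(z-\gamma N)/p}$,
$$
\sum_i\Phi(y_i)\le z+\int(e^\Phi-1)+p\,\ell(\Phi)\quad\text{for all }\Phi.\tag{8}
$$
Fix a sample for which (8) holds.

*Step 2: a frame for $\varphi$.* At most $2m-1$ points split $(0,N)$ into intervals on which $\varphi$ is monotone and of one sign. Replace $\varphi$ by $W$ on each unit interval $(j-1,j]$ containing such a point. This can only increase $\sum_i\varphi(y_i)$, and (7) remains true with $Km$ added on the right.

We obtain a frame with $k\le4m$ intervals, on each of which $\varphi$ is monotone and of one sign. Mark the end where $|\varphi|$ is largest. We claim that
$$
\sum_{\text{cells}}n\,(\operatorname{osc}\varphi)^2\le kW^2+\delta\int\varphi^2,\tag{9}
$$
where $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$ on the cell.

Indeed, on a cell $(\operatorname{osc}\varphi)^2\le\sup\varphi^2-\inf\varphi^2$. Fix an interval $I$ of the frame and $t\in(0,W^2)$. At most one cell of $I$ has $\inf\varphi^2<t<\sup\varphi^2$. All earlier cells lie in $\{\varphi^2>t\}$, so this cell has length at most $1+\delta|I\cap\{\varphi^2>t\}|$. Integrating in $t$ and summing over $I$ proves (9).

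*Step 3: randomization on one cell.* Put
$$
A=\lfloor\sqrt n\inf\varphi\rfloor,\quad B=\lfloor\sqrt n\sup\varphi\rfloor+1-A,\quad b=A/\sqrt n,\quad V=B/\sqrt n .
$$
Then $b\le\varphi\le b+V$ and $1\le B\le\sqrt n\operatorname{osc}\varphi+2$. In particular $V\le2W+2$.

Let $U$ be uniform on $(0,1)$, and let $T$ be the part of the cell where $\varphi>b+UV$. Write $\mathbb E$ for expectation over the auxiliary randomness. Then $\varphi=b+V\,\mathbb E\,\mathbb I_T$. By monotonicity, $T$ is empty or is an interval adjoining an end of the cell.

Let $i_0$ be the least integer $i\ge0$ with $2^{-i}\le V$. Let $T^+$ be the union of the dyadic intervals of level $i_0$ that meet $T$, so that $|T^+\setminus T|\le nV$. Binary expansion writes $T^+$ as a disjoint union of sets $\Delta_i$. Each $\Delta_i$ is empty or dyadic of level $i$, and is empty for $i>i_0$.

Draw $\iota$ independently of $U$ with probabilities $\pi_i$, and set
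$$
\Phi=b+V\pi_\iota^{-1}\mathbb I_{\Delta_\iota}.
$$
Then $\mathbb E\Phi=b+V\,\mathbb E\,\mathbb I_{T^+}$. On the cell we therefore have
$$
\mathbb E\Phi\ge\varphi,\qquad\int(\mathbb E\Phi-\varphi)\le B^2,\qquad
\mathbb E\int(\Phi-b)^2\le nV^2\sum_i\frac{2^{-i}}{\pi_i}=12B^2 .
$$

For $i\le i_0$ we have $V/\pi_i\le3\max(V,2)$. Thus $|\Phi|\le W'$, where $W'$ depends only on $W$. Expand $e^\Phi$ to second order at $b$, and use $e^b(1+\varphi-b)\le e^\varphi$. This gives
$$
\mathbb E\int e^\Phi\le\int e^\varphi+K_1B^2,\tag{10}
$$
where $K_1$ depends only on $W$.

Also $\mathbb E\iota=2$ and $|A|\le(\int\varphi^2)^{1/2}+B$, with the integral taken over the cell. Hence
$$
p\,\mathbb E(|A|+B+2\iota+2)\le\delta\int\varphi^2+B^2+(16+\delta^{-1})p^2.\tag{11}
$$

*Step 4: averaging.* Carry out Step 3 on every cell, and average (8) over the resulting $\Phi$. By (10) and (11),
$$
\sum_i\varphi(y_i)\le z+\int(e^\varphi-1)+\delta\int\varphi^2+(K_1+1)\sum_{\text{cells}}B^2+Kp^2m\ln N .
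$$
By (9), $\sum B^2\le2\delta\int\varphi^2+Km\ln N$. Choose $\delta=c/(2K_1+3)$. Then (7), as modified in Step 2, cancels all terms containing $\int\varphi^2$. ∎

The proof uses (8) only for functions with $|\Phi|\le W'$. So A1 is needed only when all the $\ln u_i$ equal one step function that is bounded by $W'$ and has at most $3N$ jumps.

**Theorem 1. Proof.**

Let $a$ be the true centre and let $v\in\mathcal V_m$. The function $w(x)=1+(1-\eta)v(x-a)$ has at most $3m$ monotone pieces, and
$$
\int w\,dF=1,\qquad\eta\le w\le2,\qquad\ln w(x)\ge(1-\eta)\ln(1+v(x-a)).
$$
Outside the exceptional event of Lemma 2,
$$
(1-\eta)^2NJ_N\le z+\sup_m\big(3Kp^2m-(1-\eta)^2m^2\big)\ln N\le z+K'p^4\ln N,
$$
where $K'$ depends only on $\eta$. Take $z=(1-\eta)^2NC-K'p^4\ln N$, and rename $(1-\eta)^2$ as $1-\eta$. ∎

**Theorem 2. Proof.**

Suppose we have numbers $S$, $m$, $\mu'$ and $\theta<1$ with the following property. For every $a\in\mathcal A$ there are $s\in(0,S]$ and $v\in\mathcal V_m$ with $|v|\le\theta$ and
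$$
\ln Z_a(s,v)\le-s\big(C+m^2\ln N/N\big)-\mu'.\tag{12}
$$
If $J_N\le C$, take $a$ with $\Psi_N(a)\le C$, and put
$$
w(x)=(1+v(x-a))^{-s}/Z_a(s,v).
$$
This function has at most $3m$ monotone pieces. It satisfies $\int w\,dF=1$ and $|\ln w|\le S\ln(2/(1-\theta))$. By (12) and the definition of $\Psi_N$, we have $\sum_i\ln w(x_i)\ge N\mu'$. Lemma 2 therefore gives
$$
\mathbf P\{J_N\le C\}\le N^{Kpm}\exp\Big(-\frac Np\big((1-\eta)\mu'-\gamma\big)\Big),\qquad K=K(S,\theta,\eta).\tag{13}
$$
It remains to verify (12) in each case.

1) Choose $\mu'\in(\mu,e_f(C))$, and choose $\eta$ with $(1-\eta)\mu'=\mu$. For each $a\in\mathcal A$ there is $s>0$ with $\zeta_a(s)>sC+\mu'$.

Multiply $v_{a,s}$ by a constant slightly below $1$, using (2). Then approximate the product almost everywhere by odd step functions with the same bound. By dominated convergence we obtain an odd step function $v$ with $\sup|v|<1$, and a number $\lambda>C$, such that
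$$
\ln Z_a(s,v)<-s\lambda-\mu'.\tag{14}
$$
Translation is continuous in $L^1$, so the same triple $(s,v,\lambda)$ satisfies (14) in a neighbourhood of $a$.

For distant centres, choose $\theta<1$, $\lambda$ and $s$ with
$$
C<\lambda<\ln(1+\theta),\qquad s(\ln(1+\theta)-\lambda)>\mu'.
$$
With $v(x)=\mp\theta\operatorname{sign}x$ we have $Z_a(s,v)\to(1+\theta)^{-s}$ as $a\to\pm\infty$. Thus (14) holds for all large $|a|$.

By compactness, finitely many triples serve all $a\in\mathcal A$. So (12) holds for large $N$ with fixed $S,m,\theta$, and (13) proves 1).

2) For each $a$ there is $s>0$ with $\zeta_a(s)\ge s\lambda+\mu$. If $s>1/\eta$, then (2) gives $\zeta_a(1/\eta)\ge\lambda/\eta$. In either case, some $s\in(0,1/\eta]$ satisfies
$$
\zeta_a(s)\ge s(\lambda-\eta\mu)+\mu .
$$
Take $v=(1-\eta)v_{a,s}$. It is an increasing odd function of $r_a$, so it belongs to $\mathcal V_m$. By (2) and the condition on $C$, inequality (12) holds with $S=1/\eta$, $\theta=1-\eta$ and $\mu'=(1-\eta)\mu$. Now (13) proves 2). ∎

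**Theorem 5. Proof.**

Fix $W'$ and $\gamma>0$. We show that, for some constant $L$ and all large $N$, A1 holds with $p=L\ln N$ for the functions specified after Lemma 2. Theorem 1 and part 1) of Theorem 2 then give the result when $\gamma$ is small, because their prefactors are $\exp(O(\ln^4N))$.

Let $\Phi$ be a step function with $|\Phi|\le W'$ and at most $3N$ jumps. Put
$$
\Phi^+(x)=\sup_y\{\Phi(y)-N^2|x-y|\}.
$$
Then $\Phi\le\Phi^+\le W'$ and $\mathrm{Lip}\,\Phi^+\le N^2$. Since $f$ is bounded, $\int(\Phi^+-\Phi)\,dF=O(1/N)$.

Let $S_I=\sum_{i\in I}\big(\Phi^+(x_i)-\int\Phi^+dF\big)$. For real $n\le N$, let $G(n)\ge1$ be the maximum of $\mathbf Ee^{S_I/p}$ over index intervals with $|I|\le n$. Put $t(n)=p\ln G(n)/n$. Take $L,R\ge1$. Constants $K$ below do not depend on $L,R,N,\Phi$.

By (5) and boundedness, $\mathbf ES_I^2\le K|I|\ln N$. Taylor's formula then gives
$$
t(n)\le Ke^{4W'R}/L\qquad\text{for }n\le2Rp .
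$$

For larger $n$, delete the central $r=\lceil K(n/p+\ln N)\rceil$ indices of $I$, or all of $I$ if $|I|\le r$. The two remaining intervals have length at most $n/2$. If $K$ is large enough, (5) bounds the covariance of the two corresponding exponentials by $1$. Hence
$$
G(n)\le2e^{2W'r/p}G(n/2)^2,\qquad t(n)\le t(n/2)+K(1/p+p/n).
$$
Iterating from $N$ down to $(Rp,2Rp]$ gives
$$
t(N)\le K\big(e^{4W'R}/L+1/R\big).
$$
Choose $R$ and then $L$ so that $t(N)\le\gamma/2$. By Jensen's inequality, for large $N$,
$$
\mathbf E\exp\Big(\frac1p\sum_i\Phi(x_i)\Big)\le\exp\Big(\frac Np\Big(\int\Phi\,dF+\gamma\Big)\Big)\le\Big(e^\gamma\int e^\Phi dF\Big)^{N/p}.\qquad∎
$$
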